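\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\lambda}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Spectral tails and extreme eigenvalues\\ of sparse random block matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attach to the edges of an Erd\H{o}s--R\'enyi graph with $r$ vertices and mean degree $cd$ independent uniform rank-one projections in $\R^d$, and let $\LL$ and $\A$ be the resulting block Laplacian and adjacency matrix. As $d\to\infty$, their spectra follow the Marchenko--Pastur law and the effective medium law. Assuming $r\ge\exp(\log^4d)$, we count the eigenvalues beyond the edges of these laws (for the lower edge of $\LL$ we require $c>2$). We find an explicit function $I$ such that the number of eigenvalues beyond $\la$ is $re^{-dI(\la)+o(d)}$ whenever $\liminf d^{-1}\log r>I(\la)$. If $d^{-1}\log r\to\kappa<\infty$, we obtain the limits of the largest eigenvalue of $\LL$, of its spectral gap (for $c>2$), and of the smallest eigenvalue of $\A$. Each of them leaves its edge at an explicit positive value of $\kappa$, and the gap closes at $\kappa=c-1-\log c$.
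\end{abstract}

\section{Introduction}

The following matrices were studied in \cite{CKMZ,PC,DL} as a model of $r$ points in $\R^d$ joined by springs. For the pairs $e=\{k,\ell\}\subset\{1,\dots,r\}$, let $\xi_e$ be $0/1$ variables with mean $p$ and let $v_e$ be uniform on the unit sphere of $\R^d$, all independent. The pairs with $\xi_e=1$ form a graph $\Gamma$. Let $X^e_k\in\R^{rd}$ have $v_e$ as its $k$th block and zeros elsewhere, and put
\[
\LL=\sum_e\xi_e(X^e_k-X^e_\ell)(X^e_k-X^e_\ell)^T,\qquad
\A=\sum_e\xi_e\big(X^e_kX_\ell^{eT}+X^e_\ell X_k^{eT}\big).
\]
We denote by $\Pi$ the projection onto the $d$-dimensional space of vectors with equal blocks. Then $\LL\Pi=0$, and we call these $d$ zero eigenvalues of $\LL$ \emph{trivial}.

If $d\to\infty$ and $rp/d\to c$, the empirical spectral distributions of $\LL$ and $\A$ converge to the Marchenko--Pastur law with edges $(\sqrt c\pm\sqrt2)^2$ and to the effective medium law. The Stieltjes transforms of the limits satisfy
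\begin{equation}\label{st}
2zf_\LL^2+(z+2-c)f_\LL+1=0,\qquad zf_\A^3+(1-c)f_\A^2-zf_\A-1=0.
\end{equation}
Convergence in mean is due to Pernici and Cicuta \cite{PC}. Convergence in probability, for a wide class of vectors, is due to Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL}. These limits are the same however fast $r$ grows with $d$. We ask \emph{how large $r$ can be before an eigenvalue appears beyond an edge of the limiting law, and how many such eigenvalues there are afterwards.}

For the Laplacian on regular graphs, Parisi \cite{P} derived a cavity recursion and its limit $d\to\infty$, but left the tails aside. In \cite{BPPS} the low modes were studied numerically for $d=3$ and related to vertices of small degree and to small eigenvalues of Wishart blocks. The idea that tails come from one atypical vertex in a typical medium is the single defect approximation of \cite{BM,SC}. For scalar adjacency and sparse Wigner matrices, a sharp threshold for outliers at mean degree of order $\log r$ was proved in \cite{ADK,TY}. There a single edge is negligible on the scale of the spectrum, whereas here every edge is a perturbation of order one. For Gaussian $v_e$, the general inequalities of \cite{BBH} apply to $\|\LL\|$ when $d\gg\log^3r$, but bounds of this type do not resolve the range $d\asymp\log r$. We know of no earlier determination of the tails or extreme eigenvalues of $\LL$ and $\A$ in that range.

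\medskip
\noindent{\bf Assumption 1.} {\it The number $c>0$ is fixed, $p=cd/r$, $d\to\infty$, and $r=r(d)\ge\exp(\log^4d)$. The matrix $H$ is one of $\LL,-\LL,\A,-\A$. If $H=-\LL$, then $c>2$.}
\medskip

It is enough to study the upper end of the spectrum of $H$. With $U_e=(X^e_k,X^e_\ell)$ we have
\[
H=\sum_e\xi_eU_eSU_e^T,\qquad S=\begin{pmatrix}s&t\\t&s\end{pmatrix},
\]
where $(s,t)=(1,-1),(-1,1),(0,1),(0,-1)$ in the four cases. Define
\[
w(g)=s+\frac g{1-sg},\qquad K_{a,w}(\theta)=\frac1\theta+\frac{aw}{1-w\theta}\quad(\theta>0,\ w\theta<1),
\]
and, for $g>0$ with $(s+1)g<1$,
\begin{equation}\label{Lam}
\Lambda(g)=K_{c,w(g)}(g)=\frac1g+\frac c2\sum_{\pm}\frac{s\pm1}{1-(s\pm1)g}.
\end{equation}
Equations (\ref{st}) read $\Lambda(-f)=z$. The function $\Lambda$ has a single critical point $g_*$, and its minimum $\la_*=\Lambda(g_*)$ is the right edge of the limiting law of $H$. Thus $\la_*=\pm(\sqrt c\pm\sqrt2)^2$ for $H=\pm\LL$, while $g_*^2=2/(c+2+\sqrt{c^2+8c})$ for $H=\pm\A$. For $\la\ge\la_*$, let $g(\la)\in(0,g_*]$ solve $\Lambda(g)=\la$, and put $w_\la=w(g(\la))$.

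Let $\Delta=[\la_*,0)$ if $H=-\LL$, and $\Delta=[\la_*,\infty)$ otherwise. For $\la\in\Delta$ set
\begin{equation}\label{rate}
\begin{gathered}
I(\la)=\min_{a\ge0}\{h(a)+I_a(\la)\},\qquad h(a)=a\log\frac ac-a+c,\\
I_a(\la)=\frac12\int_{\theta>0,\ w_\la\theta<1}\big(\la-K_{a,w_\la}(\theta)\big)_+\,d\theta .
\end{gathered}
\end{equation}
Since $I_a(\la)$ is jointly continuous and $h(a)\to\infty$ as $a\to\infty$, the function $I$ is continuous. Let $n(\la)$ be the number of eigenvalues of $H$ in $(\la,\infty)$, not counting the trivial ones if $H=-\LL$. Our main result is the following.

\begin{theorem}\label{t:1}
Let Assumption 1 hold, and fix $\la\in\Delta$, $\la>\la_*$.

(i) We have $\E n(\la)\le re^{-dI(\la)+o(d)}+o(1)$, where for $H=\A$ the term $o(1)$ is to be replaced with $O(d)$.

(ii) If $\liminf d^{-1}\log r>I(\la)$, then
\[
\frac1d\log\frac{n(\la)}{rd}\to-I(\la)\quad\text{in probability.}
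\]
\end{theorem}

There is no upper restriction on $r$. In (\ref{rate}), $h(a)$ is the cost for a vertex $x$ to have degree $ad$. The term $I_a(\la)$ is the further cost for the block $W_x=\sum_{e\ni x}\xi_ev_ev_e^T$ to satisfy $\lm(w_\la W_x)\ge\la$. So the theorem says that a single defect gives the exact exponent: no cluster of defects is cheaper.

\begin{theorem}\label{t:2}
The function $I$ is strictly increasing, and $\kappa_*:=I(\la_*)>0$. Its supremum $\kappa^*$ equals $c-1-\log c$ for $H=-\LL$ and is infinite otherwise.

Let Assumption 1 hold with $H\ne\A$, and let $d^{-1}\log r\to\kappa\in[0,\infty)$. Then the largest eigenvalue of $H$ (the largest non-trivial one if $H=-\LL$) converges in probability to
\[
\la_*\ \text{ if }\kappa\le\kappa_*,\qquad I^{-1}(\kappa)\ \text{ if }\kappa_*<\kappa<\kappa^*,\qquad 0\ \text{ if }\kappa\ge\kappa^*.
\]
\end{theorem}

\noindent{\bf Example.} For $c=8$ the limiting law of $\LL$ is supported on $[2,18]$. Numerically, $\kappa_*\approx0.0037$ at the upper edge, while $\kappa_*\approx0.017$ and $\kappa^*\approx4.92$ at the lower edge. So, as $d/\log r$ decreases, the largest eigenvalue leaves $18$ at $d\approx270\log r$, the spectral gap leaves $2$ at $d\approx58\log r$, and the gap closes at $d\approx0.20\log r$.

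\begin{remark}
1. Unlike the bulk, the tails are not universal. Gaussian $v_e$ with covariance $1/d$ give the same limiting laws \cite{CP}. For them, $\|\LL\|\ge2\max_e\xi_e\|v_e\|^2\ge4\kappa$ with high probability, by the large deviations of $\chi^2_d$. For unit vectors, $I^{-1}(\kappa)\sim2\kappa$ as $\kappa\to\infty$ (see Section \ref{s:5}).

2. The compression of $\A$ to the range of $\Pi$ is $2r^{-1}\sum_e\xi_ev_ev_e^T=c+o(1)$, and $c>\la_*$ for large $c$. Hence the term $O(d)$ in Theorem \ref{t:1} cannot be dropped. We do not locate these eigenvalues, and we do not treat the lower edge of $\LL$ for $c\le2$.
\end{remark}

Section \ref{s:2} contains estimates for one block and for trees. The two parts of Theorem \ref{t:1} are proved in Sections \ref{s:3} and \ref{s:4}, and Theorem \ref{t:2} in Section \ref{s:5}. We write $B_j(x)$ for the ball of radius $j$ in the graph, $H_B$ for the principal submatrix of $H$ on a vertex set $B$, and $M_{k\ell}$ for the $d\times d$ blocks of a matrix $M$. Inequalities between matrices are those of quadratic forms. The symbol $\Omega(y)$ stands for a quantity bounded below by a positive constant times $y$, and $R=\lceil\log^2d\rceil$.

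\section{Blocks and trees}\label{s:2}

Let $W^{(N)}$ be a sum of $N$ independent uniform rank-one projections in $\R^d$, where $N/d\to a>0$. The spectral distribution of $wW^{(N)}$ tends to a rescaled Marchenko--Pastur law $\nu$, whose right edge is $b_{a,w}=\inf K_{a,w}$. For $\la>b_{a,w}$, the integral $\int(\la-x)^{-1}d\nu(x)$ is the smallest root $\theta_-$ of $K_{a,w}=\la$. We use three standard facts.
\begin{itemize}
\item[(W1)] For every $\delta>0$, $\p(\lm(wW^{(N)})>b_{a,w}+\delta)\le e^{-\Omega(d)}$.
\item[(W2)] For every $C$ there is $D$ such that $\p(\|W^{(N)}\|>D)\le e^{-Cd}$.
\item[(W3)] The spectral distribution lies outside a given weak neighbourhood of $\nu$ with probability at most $e^{-\Omega(d^2)}$.
\end{itemize}
Fact (W1) follows from \cite[Corollary 5.35]{V} on normalizing Gaussian vectors, and (W2) from \cite[Theorem 5.39]{V}. Fact (W3) follows from concentration on a product of spheres, since normalized Lipschitz statistics of singular values are $O(d^{-1/2})$-Lipschitz in the Hilbert--Schmidt norm.

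The first lemma is proved by the spherical integral method of \cite{GH}; see \cite{HM} for analogues of part (i). Part (ii) is what will let us compare a chain of defects with a single one.

\begin{lemma}[One block]\label{l:block}
Let $w\neq0$, and let $K:=K_{a,w}=\la$ have two roots $\theta_-<\theta_+$. Put $F(\theta)=\frac12\int_0^\theta(\la-K)_+$.

(i) For every $\delta>0$,
\[
\p(\lm(wW^{(N)})\ge\la)\le e^{-dF(\theta_+)+o(d)},\quad
\p(\lm(wW^{(N)})>\la-\delta)\ge e^{-dF(\theta_+)-o(d)}.
\]

(ii) Let $w>0$ and $J(\gamma)=F(\theta_+)-F(1/(\la w\gamma))$. Then $J$ increases strictly from $0$ to $F(\theta_+)$ on $[\theta_-,\theta_+]$. For fixed $\theta_-\le\gamma'<\gamma\le\theta_+$ and $N'\le2\sqrt d$,
\[
\p\Big(\lm\big(wW^{(N)}+\la w\gamma'W^{(N')}+\gamma^{-1}vv^T\big)\ge\la\Big)\le e^{-d(J(\gamma)-J(\gamma'))+o(d)},
\]
where the three summands are independent and $v$ is a uniform unit vector.
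\end{lemma}

\begin{proof}
Let $\mathcal S_\theta(M)$ be the average of $e^{d\theta(M\sigma,\sigma)/2}$ over unit vectors $\sigma$. By \cite[Theorem 6]{GM}, if $M=M_d$ have bounded norms, their spectral distributions tend to $\nu$, and $\lm(M)\to\la$, then for $\theta\ge\theta_-$
\begin{equation}\label{GM}
\frac2d\log\mathcal S_\theta(M)\to\Psi(\theta):=\theta\la-1-\log\theta-\int\log(\la-x)\,d\nu(x).
\end{equation}
We have
\begin{equation}\label{PsiF}
\Psi(\theta)+a\log(1-w\theta)=2F(\theta),\qquad\theta_-\le\theta\le\theta_+.
\end{equation}
Indeed, both sides have derivative $\la-K$. The left side at $\theta=\theta_-$, as a function of $\la>b_{a,w}$, has zero derivative and vanishes at infinity.

Let $M$ be the random matrix in (i) or (ii). On the event $\lm(M)\ge\la$, replace the eigenvalues above $\la$ with $\la$. This can only decrease $\mathcal S_\theta(M)$. Hence (\ref{GM}), (W2), (W3), the rank inequality and Markov's inequality give, for any fixed $C$,
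\begin{equation}\label{Mar}
\p(\lm(M)\ge\la)\le e^{-d\Psi(\theta)/2+o(d)}\,\E\mathcal S_\theta(M)+e^{-Cd}.
\end{equation}
For independent uniform $v_i$, we have $\E\mathcal S_\theta(\sum w_iv_iv_i^T)=\prod\chi(\theta w_i)$, where $\chi(x)=\E e^{dx(v,\sigma)^2/2}$. The density of $(v,\sigma)$ is $O(\sqrt d)(1-y^2)^{(d-3)/2}$, so
\[
\chi(x)\to(1-x)^{-1/2}\quad(x<1),\qquad\chi(x)\le C_x\sqrt d\,e^{d\phi(x)/2},
\]
where $\phi(x)=x-1-\log x$ for $x\ge1$ and $\phi(x)=0$ otherwise. Taking $\theta=\theta_+$ in (\ref{PsiF}) and (\ref{Mar}) gives the first bound of (i).

For the second bound write $v_i=z_i/\|z_i\|$, where the $z_i$ are Gaussian with covariance $1/d$. Let $M=w\sum z_iz_i^T$ and $\theta=\theta_+$, and tilt $\p$ by the density $(1-w\theta)^{N/2}\mathcal S_\theta(M)$. The new law is a mixture over $\sigma$ of spiked models, in which the variance in the direction $\sigma$ is multiplied by $l=(1-w\theta)^{-1}$. The inequality $K'(\theta_+)>0$ means that $|l-1|>a^{-1/2}$. In this case, by \cite{BS}, the extreme eigenvalue of $\sum z_iz_i^T$ on the side of the spike tends to $al+l/(l-1)$. So under the new law, in probability, $\lm(M)\to K(\theta)=\la$, the spectral distribution of $M$ tends to $\nu$, and $\max_i|\|z_i\|-1|\to0$. By (\ref{GM}) and (\ref{PsiF}), the density is $e^{dF(\theta_+)+o(d)}$ on the corresponding event. This proves (i).

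For (ii), note that $\theta_-\theta_+=1/(\la w)$. Thus $\tau(\gamma)=1/(\la w\gamma)$ reverses $[\theta_-,\theta_+]$, which gives the first claim. For $\theta_-\le\theta\le\tau(\gamma')$, the $N'$ factors $\chi(\theta\la w\gamma')\le\chi(1)$ contribute $e^{o(d)}$. So (\ref{Mar}) bounds the probability by
\begin{equation}\label{ex}
\exp\{-d(F(\theta)-\phi(\theta/\gamma)/2)+o(d)\}.
\end{equation}
The function $\vartheta(\gamma)=1/w-a\gamma/(\la\gamma-1)$ increases on $[\theta_-,\theta_+]$ and fixes both ends. It satisfies $1/\gamma-1/\vartheta=\la-K(\vartheta)\ge0$. Using this, we compute
\[
\frac d{d\gamma}\Big(F(\vartheta)-\frac12\phi(\vartheta/\gamma)\Big)=\frac{\vartheta-\gamma}{2\gamma^2}=\frac{\la-K(\tau(\gamma))}{2\la w\gamma^2}=J'(\gamma).
\]
Hence $F(\vartheta)-\phi(\vartheta/\gamma)/2=J(\gamma)$, both sides being zero at $\theta_-$. Now take $\theta=\min\{\vartheta(\gamma),\tau(\gamma')\}$ in (\ref{ex}). Then $F(\theta)\ge F(\vartheta)-J(\gamma')$ and $\phi(\theta/\gamma)\le\phi(\vartheta/\gamma)$, and (ii) follows.
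\end{proof}

In the rest of this section the graph is deterministic and only the $v_e$ are random. Fix $u>\la_*$. Let $T$ be a vertex set that spans a tree, with root $o$. For $x\in T$, let $v_x$ be the vector on the edge to its parent; $v_o$ is an additional independent uniform vector. The other edges at $x$ are called \emph{outgoing}. Each of them leads to a child or leaves $T$.

Let $H^x$ be the principal submatrix on the subtree of $x$, after the edge to the parent has been deleted. Put
\[
Z_x=\big((u-H^x)^{-1}_{xx}v_x,v_x\big)\ \text{ if }H^x<u,\qquad Z_x=\infty\ \text{ otherwise.}
\]
An outgoing edge $i$ carries a vector $v_i$ and a number $Z_i$, which is the value at the child, or $0$ if the edge leaves $T$. By rotation invariance, the law of $Z_i$ given $v_i$ does not depend on $v_i$. Hence all the $Z_i$, the $v_i$ and $v_x$ are independent.

Suppose that $Z_i<\infty$ and $sZ_i<1$ for all $i$. Then the Schur complement of $u-H^x$ at $x$ is $u-M_x$, where $M_x=\sum_iw(Z_i)v_iv_i^T$. Consequently $H^x<u$ if and only if $M_x<u$, in which case $Z_x=((u-M_x)^{-1}v_x,v_x)$. For the Laplacian this is the recursion of \cite{P}. It follows that, for $\gamma>0$,
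\begin{equation}\label{rec}
Z_x\ge\gamma\iff\lm(M_x+\gamma^{-1}v_xv_x^T)\ge u.
\end{equation}
The function $w$ is increasing, so (\ref{Lam}) gives
\begin{equation}\label{root}
K'_{c,w(g)}(g)<\Lambda'(g)\le0,\qquad0<g\le g_*.
\end{equation}
In particular, $g(\la)$ is the smallest root of $K_{c,w_\la}=\la$.

Given $\eps>0$, call a vertex \emph{regular} if its degree differs from $cd$ by at most $\eps d$. Changing a degree by one will never matter.

\begin{lemma}[Regular trees]\label{l:reg}
Let $u>\la_*$ and $\delta>0$. If $\eps$ is small enough and $\rho$ is large enough, the following holds. Let $|T|=e^{o(d)}$, and let all vertices of $T$ be regular. Then with probability $1-e^{-\Omega(d)}$ we have $Z_o\le g(u)+\delta$, and also $Z_o\ge g(u)-\delta$ if $T\supset B_\rho(o)$.
\end{lemma}

\begin{proof}
We may assume that $\bar g=g(u)+\delta<g_*$. For $0\le g\le\bar g$ we have $K_{c,w(g)}(\bar g)\le\Lambda(\bar g)<u$. So $u>b_{c,w(g)}$, and the smallest root $\Phi(g)$ of $K_{c,w(g)}=u$ lies in $(0,\bar g)$. The map $\Phi$ is continuous and increasing, and its only fixed point is $g(u)$. Hence, for large $\rho$, there are $0=g_0<\dots<g_\rho$ with $g_{j+1}<\Phi(g_j)$ and $g_\rho\ge g(u)-\delta$.

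Let $W$ be the sum of $v_iv_i^T$ over the outgoing edges at $x$, and let $g\in\{g_0,\dots,g_\rho,\bar g\}$. By (W1), (W3) and concentration of quadratic forms, for small $\eps$ the following holds with probability $1-e^{-\Omega(d)}$: $w(g)W<u$, and $((u-w(g)W)^{-1}v_x,v_x)$ is within any prescribed distance of $\Phi(g)$. Take a union bound over $x\in T$. Induction from the leaves, using $M_x\le w(\bar g)W$, gives $Z_x\le\bar g$ for all $x$. If $T\supset B_\rho(o)$, a second induction, using $M_x\ge w(g_{j-1})W$, gives $Z_x\ge g_j$ at depth $\rho-j$.
\end{proof}

\begin{lemma}[Trees with defects]\label{l:def}
Let $\la\in\Delta$ and $u>\la$, and let $\eps$ be small enough. Fix $k_0$, $D$ and $a$. Let $T$ have height at most $R$, degrees at most $Dd$, and at most $k_0$ irregular vertices. If $s\ge0$, assume that $a\ge c$ and all degrees in $T$ are at most $ad$. If $s=-1$, assume that all of them are at least $ad$. Then
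\[
\p(\lm(H_T)\ge u)\le e^{-dI_a(\la)+o(d)}.
\]
\end{lemma}

\begin{proof}
We may assume that $I_a(\la)>0$. Then Lemma \ref{l:block} applies with $w=w_\la$, and $F(\theta_+)=I_a(\la)$. Call an outgoing edge \emph{exceptional} if $Z_i>g(\la)$. Note that $g(\la)>g(u)$, and that at most $k_0$ of the subtrees below $x$ contain an irregular vertex. By Lemma \ref{l:reg} and independence, $x$ has more than $2\sqrt d$ exceptional edges with probability at most $e^{-\Omega(d^{3/2})}$.

Let $s=-1$. If $Z_o=\infty$, then some $x$ has $Z_x=\infty$ while all its $Z_i$ are finite, so $\lm(M_x)\ge u$. All weights $w(Z_i)$ are negative. Dropping the exceptional edges, and further edges if necessary, gives $M_x\le w_\la W^{(N)}$ with $N=ad-O(\sqrt d)$. Lemma \ref{l:block}(i) and a union bound over $x$ finish this case.

Let $s\ge0$. By (\ref{root}) and $a\ge c$, we have $g(\la)\le\theta_-<\theta_+<1/w_\la$. On $[g(\la),1/w_\la]$,
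\[
w(g)/g\le w_\la/g(\la).
\]
Indeed, the left side equals $1$ for $s=0$. For $s=1$ it equals $1/(g(1-g))$, and $1/w_\la=1-g(\la)$. By (\ref{Lam}), $\la g(\la)>1$, so we can fix a finite grid $\theta_-=\gamma_0<\dots<\gamma_m=\theta_+$ with $\gamma_{i+1}\le\la g(\la)\gamma_i$. Then
\[
w(\gamma_{i+1})\le\la w_\la\gamma_i.
\]

Fix $\delta\in(0,1)$ and put $q_j=e^{-(1-\delta)dJ(\gamma_j)}$. Condition on the values $Z$ of the outgoing edges at $x$, and let $Z^*$ be their maximum. Suppose that $Z^*<\gamma_{i+1}$ and that at most $2\sqrt d$ edges are exceptional. After adding independent projections if necessary,
\[
M_x\le w_\la W^{(\lfloor ad\rfloor)}+\la w_\la\gamma_iW^{(N')}.
\]
By (\ref{rec}) and Lemma \ref{l:block}(ii), the conditional probability of $Z_x\ge\gamma_j$ is then at most $q_j/q_i$, for all $i<j$ and all large $d$. Therefore
\[
\p(Z_x\ge\gamma_j)\le e^{-\Omega(d^{3/2})}+q_j+\sum_{i=1}^j\p(Z^*\ge\gamma_i)\frac{q_j}{q_i}.
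\]
So $Q_x=\max_{j\ge1}\p(Z_x\ge\gamma_j)/q_j$ satisfies $Q_x\le2+m\sum_yQ_y$, the sum being over the children of $x$. This yields $Q_o\le2m^R|T|=e^{o(d)}$. Finally, $\p(Z_o=\infty)\le Q_oq_m$, $J(\gamma_m)=I_a(\la)$, and $\delta$ is arbitrary.
\end{proof}

\section{Upper bound. Proof of Theorem \ref{t:1}(i)}\label{s:3}

The scheme is as follows. Lemma \ref{l:glob} bounds $\E n(\la)$ by the probability of a bad event in a ball of radius $O(\log^2d)$, and Lemma \ref{l:bad} estimates that probability using Section \ref{s:2}.

Fix $\la_*<\la_0<\la_1<\la_2<\la$ and constants $D\ge2c$, $\delta>0$ and $\rho\in\mathbb N$. A superscript $e$ on a matrix or a ball refers to the graph $\Gamma-e$. An edge $e=\{k,\ell\}$ of $\Gamma$ is \emph{typical} if $\ell\notin B^e_\rho(k)$ and if, for $x=k,\ell$ and $B=B^e_\rho(x)$,
\[
H^e_B<\la_1,\qquad\sup_{u\ge\la_2}\big|\big((u-H^e_B)^{-1}_{xx}v_e,v_e\big)-g(u)\big|\le\delta.
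\]
A vertex $x$ is \emph{good} if
\begin{itemize}
\item[(a)] $\|W_y\|\le D$, and hence $\deg y=\Tr W_y\le Dd$, for all $y\in B_{3R}(x)$;
\item[(b)] $H_{B_R(x)}<\la_1$;
\item[(c)] at most $d^{2\rho+6}$ atypical edges meet $B_{2R}(x)$.
\end{itemize}
Let $\beta$ be the probability that a given vertex is not good.

\begin{lemma}[From balls to the whole graph]\label{l:glob}
Given $D$, if $\delta$ is small enough and then $\rho$ is large enough,
\[
\E n(\la)\le Crd\beta+rde^{-\Omega(d^2)}+Cd\,\mathbf 1_{H=\A}.
\]
\end{lemma}

\begin{lemma}[Bad vertices]\label{l:bad}
If $D$ is large enough, then for every $\delta>0$ and all large $\rho$,
\[
\beta\le e^{-dI(\la_0)+o(d)}+o(1/(rd)).
\]
\end{lemma}

Since $I$ is continuous and $\la_0$ can be taken arbitrarily close to $\la$, the two lemmas imply Theorem \ref{t:1}(i).

\begin{proof}[Proof of Lemma \ref{l:glob}]
Here the constants $C$ do not depend on $\delta$ or $\rho$. Let $\eta=d^{-2}$ and $\la'\in[\la_2,\la]$. We show that, uniformly in $\la'$,
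\begin{equation}\label{half}
\E n(\la'+2\eta)\le\tfrac12\E n(\la')+Crd\beta+Cd\,\mathbf 1_{H=\A}.
\end{equation}
Iterating this $\Omega(d^2)$ times, starting from $n(\la_2)\le rd$, proves the lemma.

Let $P=\mathbf 1_{(\la',\infty)}(H)$. Let $\varphi$ equal $0$ below $\la'+\eta$, equal $1$ above $\la'+2\eta$, and be linear in between. We start from the identity
\begin{equation}\label{id}
\Tr H\varphi(H)=\sum_e\xi_e\sum_\psi\varphi(u)(SU_e^T\psi,U_e^T\psi),
\end{equation}
where $\psi$ runs over an orthonormal eigenbasis and $H\psi=u\psi$.

\smallskip
\emph{Step 1: good vertices.} Put $\hat H=H+2D$, $\hat u=u+2D$ and $\alpha=\hat\la_1/\hat\la_2\in(0,1)$. Let $x$ be good, and let $X$ be a unit vector supported on block $x$. Since $S\ge-2$, conditions (a) and (b) give $0\le\hat H_{B_R(x)}\le\hat\la_1$. For $i\le R$ the vector $\hat H^iX$ is supported on $B_i(x)$, so $\|\hat H^iX\|\le\hat\la_1^i$. Therefore, for $u\ge\la'+\eta$ and $H\psi=u\psi$,
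\begin{gather}
\|PX\|\le\alpha^R,\qquad|(\psi,X)|\le\alpha^R\|\psi|_{B_R(x)}\|,\label{small}\\
(u-H)^{-1}(1-P)X=\sum_{i<R}\hat u^{-i-1}(1-P)\hat H^iX+O(\alpha^R/\eta),\label{ser}
\end{gather}
where the inverse is taken on the range of $1-P$. Note that $\alpha^R$ decays faster than any power of $d$.

Call an edge $e$ \emph{safe} if its ends are good both in $\Gamma$ and in $\Gamma-e$. The expected number of unsafe edges is at most $Crd\beta$. Indeed, $\Gamma-e$ is independent of $\xi_e$, and a vertex fails to be good in it with probability at most $\beta/(1-p)$. Also, binomial probabilities decay geometrically beyond $Dd$, so
\[
\E(\deg x;\ x\text{ is not good})\le Dd\beta+Cd\,\p(\deg x>Dd)\le Cd\beta.
\]

\smallskip
\emph{Step 2: removing an edge.} Let $e$ be safe, and put $U=U_e$ and
\[
G_e(u)=U^T(u-H^e)^{-1}(1-P^e)U,\qquad u\ge\la'+\eta.
\]
By (\ref{small}) and (\ref{ser}) for $\Gamma-e$,
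\[
G_e(u)=\sum_{i<R}\hat u^{-i-1}U^T(\hat H^e)^iU+O(\alpha^R/\eta),
\]
and the $i$th term is $O(\alpha^i)$. So $\|G_e\|\le C$. If $e$ is typical, the terms with $i\le\rho$ are diagonal, and they agree with the terms of the expansions of the two resolvents in the definition of a typical edge. In that case, for large $\rho$,
\[
\|G_e(u)-g(u)\|\le\delta+C\alpha^\rho\le2\delta.
\]

Let $H\psi=u\psi$ and $y=U^T\psi$. Then $(u-H^e)\psi=USy$, whence
\[
\zeta:=U^TP^e\psi=(1-G_e(u)S)y.
\]
With the bounded $2\times2$ matrix $\Theta(u)=S(1-g(u)S)^{-2}$, we obtain
\begin{equation}\label{err}
|(Sy,y)-(\Theta(u)\zeta,\zeta)|\le C\|G_e(u)-g(u)\|\,\|y\|^2.
\end{equation}
By (a), the sum of $\|U_e^T\psi\|^2$ over all safe edges is at most $D$. The same sum over the safe atypical edges is at most $2d^{2\rho+6}\alpha^{2R}$. This follows from (\ref{small}), because by (c) any vertex lies in $B_R(x)$ for at most $2d^{2\rho+6}$ pairs consisting of such an edge and one of its ends $x$. Thus, for each $\psi$, the errors (\ref{err}) add up to at most $C\delta+o(1)$.

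If $H=-\LL$, we now omit the trivial eigenvectors from (\ref{id}) and multiply all functions of $H$ and $H^e$, including $P$ and $P^e$, by $1-\Pi$. This projection commutes with them and does not change $\zeta$. In every case we then have $\Tr P=n(\la')$.

\smallskip
\emph{Step 3: summing over eigenvectors.} Let $X_1,X_2$ be the columns of $U$. The functions $f_{ij}=\varphi\Theta_{ij}$ are bounded, are $C/\eta$-Lipschitz, and vanish below $\la'$. Comparing matrix elements between eigenbases of $H$ and $H^e$, we get
\[
\|f_{ij}(H)P^e-P^ef_{ij}(H^e)\|_{HS}\le\frac C\eta\|HP^e-P^eH^e\|_{HS}=\frac C\eta\|USU^TP^e\|_{HS}=o(1),
\]
by (\ref{small}). Hence, for safe $e$,
\begin{align*}
\sum_\psi\varphi(u)(\Theta(u)\zeta,\zeta)&=\sum_{i,j}(f_{ij}(H)P^eX_i,P^eX_j)\\
&=\sum_{i,j}(f_{ij}(H^e)X_i,X_j)+o(1)\sum_i\|P^eX_i\|^2.
\end{align*}

\smallskip
\emph{Step 4: averaging.} For an unsafe edge, both its term in (\ref{id}) and the last double sum are $O(1)$. So we may use the last expression for all edges, at an expected cost of $Crd\beta$. Since $\xi_e$, $v_e$ and $H^e$ are independent, for bounded $f$ and $x,x'\in e$ we have
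\[
\E\,\xi_e(f(H^e)X^e_x,X^e_{x'})=\frac c{r(1-p)}\E(1-\xi_e)\Tr f(H)_{xx'}.
\]
In particular, the $o(1)$ terms contribute $o(1)\E n(\la')$. The main terms give
\[
\frac c{r(1-p)}\,\E\sum\big(\Tr f_{11}(H)_{kk}+\Tr f_{12}(H)_{k\ell}\big),
\]
where the sum is over ordered pairs of distinct non-adjacent vertices. We have $|\Tr f_{ij}(H)_{k\ell}|\le C(\Tr P_{kk}+\Tr P_{\ell\ell})$. So adding the missing pairs costs at most
\[
Cr^{-1}\E\sum_k(1+\deg k)\Tr P_{kk}\le o(1)\E n(\la')+Cd^2\beta.
\]
Altogether,
\begin{equation}\label{fin}
\E\Tr\big(H\varphi(H)-cf_{11}(H)\big)\le c\,\E\Tr\Pi f_{12}(H)+(C\delta+o(1))\E n(\la')+Crd\beta.
\end{equation}

The eigenvalues of $S$ are $s\pm1$. So, with $g=g(u)$,
\[
u-c\,\Theta_{11}(u)=\Lambda(g)-\frac c2\sum_\pm\frac{s\pm1}{(1-(s\pm1)g)^2}=-g\Lambda'(g).
\]
This is bounded below by some $\omega>0$ for $u\ge\la_2$. Hence the left side of (\ref{fin}) is at least $\omega\E n(\la'+2\eta)$. The entry $\Theta_{12}$ has the sign of $t$. Therefore $\Tr\Pi f_{12}(H)$ is non-positive for $H=\LL$ and $H=-\A$. It is zero for $H=-\LL$ by our convention, and at most $Cd$ for $H=\A$. Choosing $\delta$ with $C\delta<\omega/4$ gives (\ref{half}).
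\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bad}]
Let $B=B_{3R}(x)$. We take $\eps$ small enough, and $\rho$ large enough, for the finitely many applications of Lemmas \ref{l:reg} and \ref{l:def} below.

\smallskip
\emph{The graph.} Consider connected subgraphs of $\Gamma$ that contain $x$ and have $O(R)$ edges and $j\le2$ independent cycles. Their expected number is at most $e^{O(\log^3d)}r^{-j}$. Given that such a subgraph is present, the degrees of its vertices are independent binomial variables, up to errors $O(R)$. Chernoff's inequality and a union bound give, for some $\eps'>0$ and every fixed $k_0$:
\begin{itemize}
\item[(G1)] $B$ contains a vertex of degree at least $ad$ (for $a\ge c$), or at most $ad$ (for $a\le c$), with probability at most $e^{-dh(a)+o(d)}$.
\item[(G2)] $B$ contains $k_0$ irregular vertices with probability at most $e^{-k_0\eps'd+o(d)}$.
\item[(G3)] $B$ spans two independent cycles, or spans a cycle and contains an irregular vertex, with probability at most $e^{O(\log^3d)}(r^{-2}+r^{-1}e^{-\eps'd})=o(1/(rd))$.
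\end{itemize}
By (G1) and (W2), for large $D$ condition (a) fails with probability at most $e^{-dI(\la_0)}$. Fix $k_0>I(\la_0)/\eps'$. We may now condition on a graph in which all degrees in $B$ are at most $Dd$ and one of the following holds:
\begin{itemize}
\item[(T)] $B$ spans a tree with at most $k_0$ irregular vertices;
\item[(U)] $B$ spans exactly one cycle, and all its vertices are regular.
\end{itemize}

\emph{Condition (c).} At most $d^{\rho+4}$ of the edges meeting $B_{2R}(x)$ are within distance $\rho+1$ of an irregular vertex or of the cycle. By Lemma \ref{l:reg}, each of the other edges is atypical with probability $e^{-\Omega(d)}$. Here finitely many values of $u$ suffice, since both functions compared in the definition are positive and decreasing, and $g$ is continuous and vanishes at infinity.

These events are independent for edges at mutual distances greater than $2\rho+2$, and each edge has at most $d^{2\rho+4}$ edges within that distance. So if (c) fails, then $d$ independent events of this kind occur. This has probability at most $(e^{o(d)}e^{-\Omega(d)})^d=e^{-\Omega(d^2)}$.

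\smallskip
\emph{Condition (b) in case (T).} If $s\ge0$, split according to the position of $\max_{y\in B}\deg y/d$ in a finite grid on $[c,D]$. If $s=-1$, use the minimum and a grid on $[0,c]$. Multiply the bound (G1) by the bound of Lemma \ref{l:def}, applied to $B_R(x)$ with $(\la,u)=(\la_0,\la_1)$. Letting the mesh tend to zero, we get a total probability of at most $e^{-dI(\la_0)+o(d)}$.

\smallskip
\emph{Condition (b) in case (U).} This case has probability at most $e^{O(\log^3d)}/r$, so a conditional bound $e^{-\Omega(d)}$ suffices. If $T=B_R(x)$ spans a tree, Lemma \ref{l:reg} gives it. Otherwise delete an edge $e=\{k,\ell\}$ of the cycle, and apply Lemma \ref{l:reg} with roots $k$ and $\ell$. With probability $1-e^{-\Omega(d)}$, we have $H^e_T<\la_0$, and the diagonal entries of
\[
G=U_e^T(\la_1-H^e_T)^{-1}U_e
\]
are at most $g(\la_0)<g_*$.

A single edge of the tree separates $k$ from $\ell$, so the block $(\la_1-H^e_T)^{-1}_{k\ell}$ has rank at most one. It is bounded and independent of $v_e$. Hence $|G_{12}|\le g_*-g(\la_0)$ with probability $1-e^{-\Omega(d)}$. Then $G\le g_*$. Since $S\le s+1$ and $(s+1)g_*<1$, we conclude that $H_T=H^e_T+U_eSU_e^T<\la_1$.
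\end{proof}

\section{Lower bound. Proof of Theorem \ref{t:1}(ii)}\label{s:4}

The upper bound on $n(\la)$ follows from part (i) and Markov's inequality. For the lower bound we produce many well separated defects. Take $\la'\in\Delta$ with $\la'>\la$, and $a>0$, such that $I'=h(a)+I_a(\la')$ is as close to $I(\la)$ as we wish. In particular, let $I'<\liminf d^{-1}\log r$. Take $\eps<1$ and $\rho$ from Lemma \ref{l:reg} for $u=\la$ and $\delta=\min\{g(\la)-g(\la'),\,g_*-g(\la)\}$.

Let $\mathcal E_x$ be the event that all degrees in $B_{2\rho+3}(x)$ are at most $(a+c+1)d$ and that $\lm(H_{B_{\rho+1}(x)})>\la$. We claim that
\begin{equation}\label{low}
\p(\mathcal E_x)\ge e^{-dI'-o(d)}.
\end{equation}
The degree of $x$ equals $N=\lfloor ad\rfloor$ with probability $e^{-dh(a)+o(d)}$. Given this, with probability $1-o(1)$ the ball $B_{2\rho+3}(x)$ spans a tree whose other vertices are regular. By Lemma \ref{l:reg}, with probability $1-o(1)$ all children of $x$ in $T=B_{\rho+1}(x)$ then satisfy $g(\la')\le Z_i\le g_*$. On this event $M_x\ge w_{\la'}W_x$, and $W_x$ is independent of the $Z_i$.

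The event $\lm(w_{\la'}W_x)>\la$ has probability at least $e^{-dI_a(\la')-o(d)}$. This is Lemma \ref{l:block}(i) if $I_a(\la')>0$. Otherwise $b_{a,w_{\la'}}\ge\la'$, and the probability tends to one. On that event the Schur complement $\la-M_x$ has a negative eigenvalue, which proves (\ref{low}).

Let $\mathcal N=\sum_x\mathbf 1_{\mathcal E_x}$. For a pair $e$, let $\mathcal N_e$ count the vertices $x$ such that $\mathcal E_x$ holds and $e$ meets $B_{2\rho+3}(x)$. The degree bound in $\mathcal E_x$ gives
\[
\mathcal N_e\le d^C,\qquad\sum_e(\xi_e+p)\mathcal N_e\le d^C\mathcal N.
\]
Resampling $(\xi_e,v_e)$ decreases $\mathcal N$ by at most $\mathcal N_e$, and changes nothing unless $e$ is an edge before or after. By the Efron--Stein inequality,
\[
\mathbf{Var}\,\mathcal N\le\sum_e\E(\xi_e+p)\mathcal N_e^2\le d^{2C}\E\mathcal N.
\]
By (\ref{low}), $\E\mathcal N$ is exponentially large. Hence $\mathcal N\ge\E\mathcal N/2$ with probability $1-o(1)$.

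Among these $\mathcal N$ vertices we can choose greedily at least $d^{-C}\mathcal N$ at mutual distances greater than $2\rho+3$. Their balls of radius $\rho+1$ are disjoint and are not joined by edges. So the principal submatrix on their union is block diagonal, and each block has an eigenvalue above $\la$. By interlacing,
\[
n(\la)\ge d^{-C}\mathcal N-d\ge re^{-dI'-o(d)}.
\]
This finishes the proof of Theorem \ref{t:1}.\qed

\section{Extreme eigenvalues. Proof of Theorem \ref{t:2}}\label{s:5}

By (\ref{root}), $K_{c,w_\la}$ takes values below $\la$, even at $\la=\la_*$. So $I_c>0$ on $\Delta$. Since $h(a)>0$ for $a\ne c$, we get $\kappa_*>0$.

As $\la$ grows, $w_\la$ decreases, so $\la-K_{a,w_\la}$ strictly increases and its domain does not shrink. Let $\la'<\la$ be in $\Delta$, and let $a$ attain the minimum for $I(\la)$. If $I_a(\la)>0$, then $I_a(\la')<I_a(\la)$. If $I_a(\la)=0$, then $a\ne c$ and $\la'<b_{a,w_{\la'}}$. We can then move $a$ slightly towards $c$, which decreases $h$ and keeps $I_a(\la')=0$. In both cases $I(\la')<I(\la)$.

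If $s\ge0$, put $\mu=\la/w_\la$, so that
\[
I_a(\la)=\frac12\int_0^1\Big(\mu-\frac1\theta-\frac a{1-\theta}\Big)_+d\theta\le\frac\mu2.
\]
The minimizer has $h(a)\le\mu/2$, so $a=o(\mu)$ as $\la\to\infty$, and $I(\la)\sim\mu/2$. Thus $I(\la)\sim\la/2$ for $\LL$, and $I(\la)\sim\la^2/2$ for $\pm\A$.

If $s=-1$, then $I_a=0$ for $a\le1$. For $a>1$, the quantity $I_a(\la)$ is non-decreasing in $a$ and tends to infinity as $\la\uparrow0$, because $-K_{a,w}(\theta)\sim(a-1)/\theta$ as $\theta\to\infty$. Hence $\kappa^*=\min_{a\le1}h(a)=c-1-\log c$.

Now let $H\ne\A$ and $d^{-1}\log r\to\kappa$, and let $\la\in\Delta$, $\la>\la_*$. By Theorem \ref{t:1}, with probability tending to one, $n(\la)=0$ if $I(\la)>\kappa$, and $n(\la)\ge1$ if $I(\la)<\kappa$. For $\la<\la_*$ we have $n(\la)\ge1$ with probability tending to one, by the convergence of the empirical spectral distribution \cite{DL}. Since $I$ is continuous and strictly increasing, and $-\LL\le0$, the theorem follows.\qed

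\end{document}
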